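# Purely Private Federated Mean Estimation with Autotuned Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ullah, Choquette-Choo, Kairouz and Oh (2023) showed that the communication of unbiased private mean estimation can adapt to the norm and tail-norm of the mean. Their privacy error, $d\log(1/\delta)/(n\epsilon)^2$, does not adapt, and it is infinite under pure differential privacy. We determine how far it can be lowered, up to factors polylogarithmic in $n$ and $d$, for every $\delta$ from inverse polynomial down to zero. At $\delta=0$, the numerator becomes $d\min(d,Mn\epsilon)$ for means of norm at most $M$. When $n\epsilon\ge4d$, it becomes $d\sqrt k+k^2$ for $k$-sparse means, and we find its optimal value for every profile of coordinate magnitudes. A single two-round protocol with secure aggregation attains all of these rates, and its communication is optimal on the norm and tail-norm classes. The error lower bounds hold even for a trusted curator. Under pure privacy, compression also improves accuracy: mechanisms that see only the exact mean can be polynomially worse.

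## 1 Introduction

In federated mean estimation (FME), $n$ clients hold vectors in the unit ball of $\mathbb R^d$. A server estimates their mean $\mu$ through secure aggregation (SecAgg), subject to $(\epsilon,\delta)$-differential privacy (DP). The estimate usually drives a stochastic gradient method, so it should be unbiased.

Ullah et al. (2023) gave two protocols for this task, Adapt Norm and Adapt Tail. Both shrink a linear sketch until the compression error reaches the error of the Gaussian mechanism, $d\log(1/\delta)/(n\epsilon)^2$. This target is the same for every instance. The factor $d$ cannot be avoided by unbiased estimators, even locally (Nikolov and Tang, 2024). The factor $\log(1/\delta)$ is unbounded, and it rules out pure DP. We therefore ask:

> *How far can autotuning lower the error itself, and on which instances can it afford $\delta=0$?*

Throughout, we report the mean squared error multiplied by $(n\epsilon)^2$.

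**Standard approaches to pure DP.** Two unbiased estimators are available. The $K$-norm mechanism (Hardt and Talwar, 2010) has error $\Theta(d^2)$. Running a locally private estimator (Duchi et al., 2018) on about $n\epsilon$ sampled clients has error $\Theta(dn\epsilon)$. Neither improves when the mean is small or sparse.

**Our theoretical results.** For $\delta=0$ we obtain the following rates. Each is tight up to polylogarithmic factors in $n$ and $d$. The first row assumes $Mn\epsilon\ge1$, and the other two assume $n\epsilon\ge4d$.

| Class of means | Optimal unbiased error | Optimal bits per client at that error |
|---|---|---|
| norm at most $M$ | $d\min(d,Mn\epsilon)$ | $\min(d,Mn\epsilon)$ |
| $k$-sparse | $d\sqrt k+k^2$ | $k$ |
| $k$-th tail-norm at most $\gamma$ | $d\min(d,\sqrt k+\gamma n\epsilon)+k^2$ | $\min(d,k+\gamma n\epsilon)$ |

The error rates are special cases of one function $\Phi$ of the sorted coordinates of $\mu$, which also covers $\delta>0$ (Theorems 1 and 2). In its first term, $\log(1/\delta)$ is replaced by the *square root* of the generalized sparsity whenever that is smaller. So the quantity that governs communication in Ullah et al. also governs accuracy. For $n\epsilon\ge4d$, pure DP matches the Gaussian rate up to logarithms exactly when this quantity is polylogarithmic.

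We also show that aggregating the raw vectors and then applying any pure-DP mechanism to their sum costs $\Omega(d\min(d,M^2n^2))$ on the first class (Theorem 4). This can exceed the optimum by a factor $\tilde\Omega(d)$.

**Our techniques.** Under pure DP, the noise in each bucket of a sketch grows with the number of buckets, so a large sketch harms accuracy. A $k$-sparse mean seems to require $k$ buckets, and hence variance $k$ per coordinate.

We avoid this by keeping each coordinate with probability $p$, after which $pk$ buckets suffice. Up to logarithms, a client's sketch is then the sum of a vector of $\ell_1$-norm $1$ and a vector of $\ell_2$-norm $\sqrt p$. Protecting the two parts separately costs variance $1+p^2k$ per bucket. After reweighting, each zero coordinate has variance $1/p+pk$, which is $2\sqrt k$ at $p=1/\sqrt k$. Larger coordinates are detected and estimated at higher sampling rates.

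The matching bound $d\sqrt k$ is our main lower bound. It fails for biased estimators, which reach $\tilde O(k^2)$ with the exponential mechanism. We build a dataset in which many blocks of coordinates are filled by one group of clients and cancelled by another, leaving one block as the support. Privacy is then used at two scales.

1. Changing about $1/\epsilon$ clients moves a support coordinate anywhere. Hence the variance on the support is at most a constant times the average variance.
2. Changing about $\sqrt k/\epsilon$ clients rewrites $k$ bits of the support. Hence unbiasedness forces that average to be $\Omega(\sqrt k)$.

**Related work.** Besides Ullah et al., two papers are closest to ours. Nikolov and Tang (2024) prove an $\Omega(d)$ bound for unbiased mechanisms near every dataset. Nikolov (2023) combines random projection with $K$-norm noise and a biased decoder to obtain worst-case optimal pure-DP query release. The idea that dimension reduction lowers pure-DP noise is his.

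Other pure-DP results on sparsity assume sparse *individual* vectors (Ghazi et al., 2024), or treat Gaussian means without requiring unbiasedness (Georgiev and Hopkins, 2022; arXiv:2612.34609). Our clients hold arbitrary vectors. Huang et al. (2021) adapt to the spread of the data, which is a different parameter.

Our protocol uses several known tools:

- count-sketch (Charikar et al., 2002) and its noisy version (Pagh and Thorup, 2022);
- nested subsampling (Indyk and Woodruff, 2005), with inverse-probability weighting;
- tail estimation by subsampled Gaussian projections (Nakos and Song, 2019);
- the principle that sampling the coordinates of well-spread vectors helps privacy (Chen et al., 2023, 2024).

Lemma 9 is a standard information-usage argument (compare Russo and Zou, 2016). Proposition 12 is a variant of the unbiased compression bound of Chen et al. (2022).

**Organization.** Section 2 fixes the model. Section 3 gives the protocol and states the results. The appendices contain all proofs.

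## 2 Preliminaries

**Definition (differential privacy).** A mechanism $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal A(D)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(D')\in E)+\delta$ for every event $E$, whenever $D'$ arises from $D$ by replacing one client's vector.

Replacing $r$ vectors gives the same inequality with parameters $(r\epsilon,\,re^{r\epsilon}\delta)$. This is *group privacy*. We assume
$$0<\epsilon\le1,\qquad N:=n\epsilon\ge1,\qquad d\ge100,\qquad 0\le\delta\le(nd)^{-10},$$
and write $L=\ln(1/\delta)$, with $L=\infty$ for pure DP. The symbols $c,C$ denote absolute constants. Tildes hide powers of $\log(nd)$, and never hide $L$.

**Error and bias.** A dataset is $D=(z_1,\dots,z_n)$ with $\|z_c\|\le1$, where $\|\cdot\|$ is the Euclidean norm. We estimate the rescaled empirical mean
$$x=x(D)=N\mu(D)=\epsilon\sum_c z_c .$$
Let $X\subseteq\{x:\|x\|\le N\}$. The *error of $\mathcal A$ on $X$* is the supremum of $\mathbb E\|\mathcal A(D)-x(D)\|^2$ over datasets with $x(D)\in X$. We call $\mathcal A$ *nearly unbiased on $X$* if $\|\mathbb E\mathcal A(D)-x(D)\|_\infty\le1/(8\sqrt d)$ on these datasets.

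**Secure aggregation.** In each round the server chooses a broadcast and a finite abelian group, using its coins and the earlier sums. Each client sends a group element, computed arbitrarily from its vector and the broadcasts. The server observes only the sum. The per-client communication is the total of $\log_2|\text{group}|$ over the rounds. As in Ullah et al., the server adds the privacy noise.

**Count-sketch.** A count-sketch of width $m$ on $S\subseteq[d]$ uses uniformly random functions $h:[d]\to[m]$ and $s:[d]\to\{\pm1\}$. It is the linear map $(Az)_b=\sum_{i\in S:\,h(i)=b}s(i)z_i$. From a noisy sketch $y$, the *reading* of coordinate $i\in S$ is $s(i)y_{h(i)}$.

## 3 Instance-Optimal Federated Mean Estimation down to $\delta=0$

Let $x_1^*\ge\dots\ge x_d^*$ be the sorted magnitudes of the coordinates of $x$, which we call its *profile*. Let $\tau_k(x)=(\sum_{i>k}x_i^{*2})^{1/2}$ be the tail-norm. For $a>0$, put
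$$F_a(x)=\sum_i\min(1,x_i^2/a^2)=\min_{0\le k\le d}\big(k+\tau_k(x)^2/a^2\big).$$
The quantity $F_1$ corresponds to the generalized sparsity of Ullah et al., without its sampling term and its factor $L$. Our error and communication bounds are
$$\Phi(x)=d\min\Big(L,\,1+\sqrt{F_1(x)}\Big)+\max_{k\in[d]}\ k\min\big(L,\,k,\,\sqrt k\,x_k^*\big),$$
$$\Psi(x)=\min_{0\le k\le d}\big(1+k+\tau_k(x)+\tau_k(x)^2/L\big).$$

We always have $\Phi\le2dL$, so $\Phi$ never exceeds the order of the Gaussian rate. For an example, let $\delta=0$ and let $x$ have $k$ nonzero entries of magnitude $a\in[1,\sqrt k]$. Then $\Phi(x)=\Theta(d\sqrt k+ak^{3/2})$.

### 3.1 Adapting to the Instance's Profile

#### 3.1.1 Instance-optimal FME for the profile

Fix a bias tolerance $\zeta=(nd)^{-C_0}$, for any constant $C_0\ge1$. Let $\ell$ be the least odd integer above $C_1\ln(nd)$, where $C_1$ is large in terms of $C_0$. Set
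$$\rho=\ell^4,\qquad\lambda=16\ell^3,\qquad a_j=10\ell^4\,2^j\quad(j\ge0).$$
The first round estimates each $F_{a_j}(x)$. The second round uses one level of sketches per threshold $a_j$. The sampling rate of level $j$ is chosen so that both collisions and privacy noise have size $\tilde O(a_j)$. The same clients take part in both rounds.

> **Algorithm 1: Adapt Profile FME**
>
> *Round 1*
>
> 1. Each client rounds its coordinates toward zero to multiples of $\zeta/(2n)$.
> 2. For each power of two $\kappa\le32d$, broadcast $\ell$ independent vectors $\xi$. Their entries are independent, standard Gaussian with probability $1/\kappa$ and zero otherwise.
> 3. Each client sends every $\langle\xi,z_c\rangle$, clipped to $[-\ell,\ell]$ and rounded toward zero to a multiple of $1/n$.
> 4. Multiply each sum by $\epsilon$ and add $\mathrm{Laplace}(4\ell^3)$ noise. Let $w_\kappa$ be the median of the $\ell$ absolute values for $\kappa$.
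> 5. Let $K_j$ be the least $\kappa$ with $w_\kappa\le a_j$, or the largest $\kappa$ if there is none. Set
> $$p_j=\min\Big(1,\max\big(a_j/\sqrt{K_j},\ a_j^2/L\big)\Big),\qquad m_j=1024\lceil p_jK_j+\ell\rceil .$$
> Let $J$ be the first index with $p_J=1$.
>
> *Round 2*
>
> 6. Draw independent uniform $U_1,\dots,U_d\in[0,1]$ and let $S_j=\{i:U_i\le p_j\}$. For $0\le j\le J$, broadcast $p_j$ and $2\ell$ independent count-sketches of width $m_j$ on $S_j$. Half are *test* sketches and half are *value* sketches.
> 7. For a sketch $A$ at level $j$, a client writes $z_c=z'+z''$, where $z'$ consists of the entries larger than $\sqrt{p_j}$ in magnitude. It sends $Az_c$ if $\|Az'\|_1\le\ell$ and $\|Az''\|\le\ell\sqrt{p_j}$. Otherwise it sends zero.
> 8. Multiply each sum by $\epsilon$. Add independent $\mathrm{Laplace}(\lambda)$ noise to each bucket, and add a further noise vector $\nu$ to each sketch. If $a_j\sqrt{K_j}\le L$, then $\nu$ has density proportional to $\exp(-\|\nu\|/(\lambda\sqrt{p_j}))$. Otherwise $\nu\sim\mathcal N(0,\,2\lambda^2p_j(L+\ell)I)$.
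>
> *Decoding coordinate $i$*
>
> 9. For $j=J,J-1,\dots,0$: if $i\notin S_j$, return $0$. Otherwise let $T_j(i)$ and $Y_j(i)$ be the median readings of the test and value sketches. If $|T_j(i)|\ge2\rho a_j$ or $j=0$, return $Y_j(i)/p_j$, clipped to $[-B,B]$ with $B=(N+\rho a_J)/p_0$.

#### 3.1.2 Theoretical analysis

**Theorem 1.** *The broadcasts and output of Algorithm 1 are jointly $(\epsilon,\delta)$-DP. On every dataset, the output $\hat x$ satisfies*
$$\|\mathbb E\hat x-x\|_\infty\le\zeta,\qquad\mathbb E\|\hat x-x\|^2=\tilde O(\Phi(x)).$$
*The expected per-client communication is $\tilde O(\Psi(x))$ bits.*

The proof is in Appendix A. A trusted curator can remove the remaining bias $b(D)$. Its $\ell_1$-sensitivity is at most $2d\zeta\le2\epsilon$, so a Laplace estimate of $b(D)$ can be subtracted at a cost of $O(d)$ in error and a constant factor in $\epsilon$. Our error rates therefore also hold for exactly unbiased central mechanisms.

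**Algorithm 1 is instance-optimal.** Call $X$ *solid* if it is closed under permuting coordinates, changing their signs, and decreasing their magnitudes.

**Theorem 2.** *Let $N\ge4d$, and let $X\subseteq\{\|x\|\le N\}$ be solid and contain the basis vector $e_1$. Every $(\epsilon,\delta)$-DP mechanism that is nearly unbiased on $X$ has error on $X$ at least*
$$\frac{c}{\sqrt{\log d}}\ \sup_{x\in X}\Phi(x).$$

The proof is in Appendix B. The mechanism may know $X$ and see all the data.

For a given $x$, take $X$ to be the smallest solid set containing $x$ and $e_1$. Then $\sup_X\Phi=\Theta(\Phi(x))$. So a mechanism designed for the profile of $x$ cannot beat Algorithm 1 by more than logarithmic factors, provided that it also handles smaller profiles.

### 3.2 Adapting to the Instance's Norm

**Corollary 3.** *Let $1/N\le M\le1$, $t=MN$ and $X=\{\|x\|\le t\}$. The optimal error of nearly unbiased $(\epsilon,\delta)$-DP mechanisms on $X$ is*
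$$\tilde\Theta\big(d\min(d,L,t)\big).$$
*Attaining it with SecAgg takes $\tilde\Theta(\min(d,\,t+t^2/L))$ bits per client, for any number of rounds. Algorithm 1 attains both bounds.*

This holds with no relation between $d$ and $N$. For $L\le\min(t,d)$, it recovers the privacy error and the leading communication term of Adapt Norm. For larger $L$, the error stops growing as $\delta\to0$.

**Compression is necessary.** Without compression, SecAgg hands the server the exact mean. For pure DP this is the wrong statistic.

**Theorem 4.** *Let $1/N\le M\le1/2$. Suppose that an $(\epsilon,0)$-DP mechanism depends on $D$ only through $\mu(D)$, and is nearly unbiased on $\{\|x\|\le MN\}$. Then its error on that set is at least $c\,d\min(d,M^2n^2)$.*

For $MN=\sqrt d$, such a mechanism has error $\Omega(d^2)$, against $\tilde O(d^{3/2})$ for Algorithm 1. For $MN=1$ and $\epsilon\le d^{-1/2}$, the comparison is $\Omega(d^2)$ against $\tilde O(d)$. Algorithm 1 escapes the bound because each client clips or withholds its own sketch. The proof is in Appendix B.

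### 3.3 Adapting to the Instance's Tail-norm

**Corollary 5.** *Let $N\ge4d$, $k\in[d]$, $\gamma\in[0,1]$ and $\tau=\gamma N$. On $X=\{\|x\|\le N,\ \tau_k(x)\le\tau\}$, the optimal error of nearly unbiased $(\epsilon,\delta)$-DP mechanisms is*
$$\tilde\Theta\big(d\min(d,L,\sqrt k+\tau)+k\min(L,k)\big).$$
*Attaining it with SecAgg takes $\tilde\Theta(\min(d,\,k+\tau+\tau^2/L))$ bits per client, for any number of rounds. Algorithm 1 attains both bounds without knowing $k$ or $\gamma$.*

Both corollaries are proved in Appendix C.

## 4 Conclusion and Discussion

Autotuning can lower the error of unbiased private mean estimation as well as its communication. Up to logarithms, the limit is $\Phi$, and two rounds of SecAgg reach it.

Three limitations remain.

- **Logarithms.** Our upper bound loses a factor $O(\log^{16}(nd))$, which we have not optimized. The gains concern pure DP and very small $\delta$. We claim none for $\delta=1/\mathrm{poly}(n)$.
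- **Sparse means with $d>N/4$.** For $\delta=0$ and $4d/N\le k\le d/4$, Proposition 11 gives only $\Omega(\sqrt{kNd})$ in place of $d\sqrt k$. The optimal rate there is open.
- **Sampled data.** Our lower bounds concern the empirical mean. For i.i.d. clients, the upper bounds of both corollaries hold with $M$ and $\gamma$ increased by $1/\sqrt n$, plus the usual sampling error. We do not show that this increase is necessary.

## A Proofs of Error Upper Bounds

Step 1 moves $x$ by at most $\zeta/2$ in $\ell_\infty$, and hence by at most $1$ in $\ell_2$. So each of $\sqrt{F_1}$, $\sqrt k\,x_k^*$ and $\tau_k$ moves by at most $1$, and $\Phi$ and $\Psi$ change by constant factors. In this appendix, $z_c$ and $x$ denote the rounded vectors.

"With high probability" (w.h.p.) means with failure probability at most $\mathrm{poly}(n,d,\ell)e^{-c\ell}$. The choice of $C_1$ makes this smaller than any required inverse polynomial.

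The following facts hold for every outcome of round 1:

- The $K_j$ are nonincreasing, so the $p_j$ are nondecreasing.
- There are at most $\ell$ values of $\kappa$ and at most $\ell$ levels.
- We have $p_0\ge(32d)^{-1/2}$, and $B$ and all $m_j$ are at most $\mathrm{poly}(n,d,\ell)$.

We use one form of the Chernoff bound. If $Z$ is a sum of independent $[0,1]$-valued variables, then $\mathbb Ee^Z\le e^{2\mathbb EZ}$, so
$$\mathbb P(Z\ge2\mathbb EZ+u)\le e^{-u}.\tag{1}$$

### A.1 Useful Lemmas

Let $H_d=\sum_{k\le d}1/k$.

**Lemma 6.** *For every $a>0$, some $k\in[d]$ satisfies $k\min(a,x_k^*)^2\ge a^2F_a(x)/H_d$.*

*Proof.* We have $a^2F_a=\sum_k\frac1k\cdot k\min(a,x_k^*)^2$. ∎

**Lemma 7.** *W.h.p., $F_{a_j}/128\le K_j\le\max(1,32F_{a_j})$ for all $j\le J$.*

*Proof.* W.h.p. step 3 clips nothing, and every Laplace variable in step 4 has magnitude at most $4\ell^4$. Each noisy sum is then within $5\ell^4\le a_j/2$ of $\langle\xi,x\rangle$. Fix $j<\ell$ and write $a=a_j$.

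Suppose $\kappa\ge16F_a$. Use a union bound for the entries of $x$ larger than $a$, and Chebyshev's inequality for the rest. This gives $\mathbb P(|\langle\xi,x\rangle|>a/2)\le4F_a/\kappa\le1/4$. By Hoeffding's inequality over the $\ell$ repetitions, $w_\kappa\le a$ w.h.p. The least such power of two is at most $\max(1,32F_a)\le32d$.

Suppose $\kappa\le F_a/128$, and let $Z=\sum_{i:\xi_i\ne0}\min(1,x_i^2/a^2)$. Then $\mathbb EZ\ge128$ and $\operatorname{Var}Z\le\mathbb EZ$, so $\mathbb P(Z<64)\le1/32$. Given a support of $\xi$ with $Z\ge64$, the variable $\langle\xi,x\rangle$ is Gaussian with standard deviation at least $8a$. It lies in $[-3a/2,3a/2]$ with probability at most $0.15$. Since $0.15+1/32<1/4$, we get $w_\kappa>a$ w.h.p. ∎

For a sketch $(h,s)$ at level $j$, let $\eta$ be the total noise added in step 8. For every $i\in[d]$, whether sampled or not, define
$$e(i)=s(i)\Big(\eta_{h(i)}+\sum_{i'\in S_j\setminus\{i\}:\ h(i')=h(i)}s(i')x_{i'}\Big).$$
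This variable does not depend on $U_i$.

**Lemma 8.** *W.h.p. both of the following hold.*

*(a) Every client passes every check in step 7.*

*(b) For all $i$ and $j$, the median of $e(i)$ over the test sketches of level $j$ has magnitude at most $\rho a_j$. The same holds for the value sketches.*

*Proof.* Condition on a first round that satisfies Lemma 7. Fix a level and drop the index $j$.

(a) We have $\|z'\|_1\le1/\sqrt p$, so $\mathbb E\|z'_S\|_1\le1$. Also $\|z''_S\|^2/p$ is a sum of independent $[0,1]$-valued terms with mean at most $1$. By (1), both quantities are at most $\ell$ w.h.p. Hence $\|Az'\|_1\le\|z'_S\|_1\le\ell$.

By Hoeffding's inequality over the signs, w.h.p. each bucket of $Az''$ has magnitude at most $\sqrt\ell$ times the norm of the entries hashed to it. Thus $\|Az''\|^2\le\ell\|z''_S\|^2\le\ell^2p$.

(b) We first bound the noise. The Laplace entries are at most $\lambda\ell\le2a$ in magnitude w.h.p. For $\nu$ there are two cases.

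- If $a\sqrt K\le L$, then $p\le a/\sqrt K$, so $pm=O(a^2+\ell)=O(a^2)$. Here $\nu=\lambda\sqrt p\,\Gamma\theta$, with $\Gamma\sim\mathrm{Gamma}(m,1)$ and $\theta$ uniform on the unit sphere. Since $m\ge\ell$, w.h.p. $\Gamma\le2m$ and $\|\theta\|_\infty\le\sqrt{\ell/m}$. So $\|\nu\|_\infty=O(\lambda\sqrt\ell\,a)$.
- Otherwise $p\le a^2/L$, so $p(L+\ell)\le2a^2$. Gaussian tails give the same bound.

For large $C_1$, therefore, $\|\eta\|_\infty\le(\rho-1)a$ w.h.p.

Next let $Z=\sum_{i\in S}\min(1,x_i^2/a^2)$. By (1) and Lemma 7, w.h.p. $Z\le256pK+\ell\le m/4$. Given such an $S$, the sum in $e(i)$ exceeds $a$ in magnitude with probability at most $Z/m\le1/4$. This again follows from a union bound for the large entries and Chebyshev's inequality for the rest. The sketches are independent given $S$, so w.h.p. more than half of each group has $|e(i)|\le\rho a$. ∎

### A.2 Proof of Theorem 1

**Privacy.** Fix the public randomness. The vector perturbed in step 4 has $\ell_1$-sensitivity at most $2\epsilon\ell^3$, so round 1 is $(\epsilon/2,0)$-DP.

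In round 2, every message for a level-$j$ sketch has the form $u+v$ with $\|u\|_1\le\ell$ and $\|v\|\le\ell\sqrt{p_j}$. This includes the zero message. The noisy sketch is the sum of two releases: $\epsilon\sum_cu_c$ plus Laplace noise, and $\epsilon\sum_cv_c+\nu$.

Let $\epsilon'=2\epsilon\ell/\lambda=\epsilon/(8\ell^2)$. The first release is $(\epsilon',0)$-DP. So is the second in the non-Gaussian case, by the triangle inequality.

For the Gaussian case, recall that noise of variance $2\Delta^2\ln(1.25/\delta')/\epsilon'^2$ gives $(\epsilon',\delta')$-DP at $\ell_2$-sensitivity $\Delta$ when $\epsilon'<1$ (Dwork and Roth, 2014, Theorem A.1). So the second release is $(\epsilon',\delta/(2\ell^2))$-DP. This case never occurs when $\delta=0$.

There are at most $2\ell^2$ sketches, and basic composition gives $(\epsilon,\delta)$-DP in total.

**An ideal estimator.** For all $i$ and $j$, define:

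- $\tilde T_j(i)$ as $x_i$ plus the median of $e(i)$ over the test sketches;
- $\tilde Y_j(i)$ as $x_i$ plus the median of $e(i)$ over the value sketches, with that median clipped to $[-\rho a_j,\rho a_j]$.

Let $j(i)$ be the largest $j\le J$ with $|\tilde T_j(i)|\ge2\rho a_j$, or $0$ if there is none. Set
$$\tilde x_i=\mathbf 1\{U_i\le p_{j(i)}\}\,\tilde Y_{j(i)}(i)/p_{j(i)} .$$

On the event of Lemma 8, we have $T_j(i)=\tilde T_j(i)$ and $Y_j(i)=\tilde Y_j(i)$ whenever $i\in S_j$. The sets $S_j$ are nested. So the decoder stops at $j(i)$ if $U_i\le p_{j(i)}$, and returns $0$ otherwise. Thus $\hat x=\tilde x$ w.h.p. Both vectors lie in $[-B,B]^d$. Their means therefore differ by at most $\zeta/2$ per coordinate, and their errors differ by at most $1$.

**Bias.** Condition on round 1, on all $U_{i'}$ with $i'\ne i$, and on the test sketches with their noise. This fixes $j(i)$. Averaging $\tilde x_i$ over $U_i$ gives $\tilde Y_{j(i)}(i)$. Flipping $s(i)$ in all value sketches negates $\tilde Y_{j(i)}(i)-x_i$. Hence $\mathbb E\tilde x_i=x_i$. Together with the rounding in step 1, the bias of $\hat x$ is at most $\zeta$.

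**Error.** Write $v_j=a_j^2/p_j$. With $j=j(i)$, averaging $(\tilde x_i-x_i)^2$ over $U_i$ gives
$$(\tilde Y_j(i)-x_i)^2+(1/p_j-1)\,\tilde Y_j(i)^2.\tag{2}$$
Consider the event that Lemma 7 holds and that $|\tilde T_{j'}(i)-x_i|\le\rho a_{j'}$ for all $j'$. It does not depend on $U_i$, and its complement contributes negligibly. On this event:

- If $j=J$, the second term of (2) vanishes.
- If $j<J$, then $|\tilde T_{j+1}(i)|<2\rho a_{j+1}$. So $|x_i|\le6\rho a_j$ and $|\tilde Y_j(i)|\le7\rho a_j$.
- If $j\ge1$, then $|x_i|\ge\rho a_j\ge a_j$.

Thus (2) is at most $50\rho^2v_{j(i)}$. At most $F_{a_{j-1}}$ coordinates have $|x_i|\ge a_j$, and $v_j\le4v_{j-1}$. It remains to bound
$$50\rho^2\Big(dv_0+4\sum_{j<J}F_{a_j}v_j\Big)$$
under Lemma 7. For the first term,
$$v_0=\max\big(a_0^2,\min(a_0\sqrt{K_0},L)\big)\le6a_0^2\min\big(L,1+\sqrt{F_1}\big).$$

For $j<J$, put $a=a_j$ and $t=a\sqrt{F_a}$. Since $p_j<1$, we have $1<a^2<K_j\le32F_a$. Hence $v_j=\min(a\sqrt{K_j},L)\le6\min(t,L)$ and $t\le6F_a$. The index $k$ from Lemma 6 satisfies
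$$k\ge F_a/H_d\ge t/(6H_d),\qquad\sqrt k\,x_k^*\ge t/H_d .$$
Therefore $\Phi(x)\ge F_a\min(t,L)/(6H_d^2)$, which gives $F_{a_j}v_j\le36H_d^2\Phi(x)$. The total error is $O(\ell^{16}\Phi(x))$.

**Communication.** Every transmitted number is polynomially bounded and lies on a grid of inverse-polynomial spacing. So a group of $O(\ell)$ bits represents each sum exactly. Round 1 sends at most $\ell^2$ numbers, and round 2 sends $2\ell\sum_jm_j$.

Fix $k$ and write $\tau=\tau_k(x)$. Lemma 7 gives $K_j\le32(k+1+\tau^2/a_j^2)$. By the definition of $p_j$,
$$p_jK_j\le\min(K_j,a_j\sqrt{K_j})+K_j\min(1,a_j^2/L).$$
The second term is at most $32(k+1+\tau^2/L)$. For the first, either $K_j\le64(k+1)$, or $K_j\le64\tau^2/a_j^2$ and then $a_j\sqrt{K_j}\le8\tau$. Hence $m_j=O(\Psi(x)+\ell)$ w.h.p. The failure event adds $O(1)$ to the expected communication. ∎

## B Proofs of Error Lower Bounds

In Appendices B and C, $\mathcal A$ is $(\epsilon,\delta)$-DP and nearly unbiased on $X$. Its output is $Y$, and its error on $X$ is $V<\infty$.

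### B.1 A Correlation Inequality

**Lemma 9.** *Let $\sigma$ be uniform on $\{\pm1\}^k$, let $W\in\mathbb R^k$ be a random vector, and let $s\ge0$. Suppose that one of the following holds.*

*(i) Some probability measure $Q$ satisfies $\mathbb P(W\in E\mid\sigma)\le e^sQ(E)+1/k$ for all $\sigma$ and $E$.*

*(ii) The mutual information satisfies $I(\sigma;W)\le s$ in nats.*

*Then $(\mathbb E\langle\sigma,W\rangle)^2\le(4s+7)\,\mathbb E\|W\|^2$.*

*Proof.* Let $f(\sigma,w)=\langle\sigma,w\rangle^2/\|w\|^2\in[0,k]$, with $f(\sigma,0)=0$. For fixed $w$, this is the square of a $1$-subgaussian variable, so $\mathbb E_\sigma e^{f/4}\le\sqrt2$.

Under (i), $\mathbb P(f(\sigma,W)>u)\le\min(1,\sqrt2\,e^{s-u/4})+1/k$. Integrating over $[0,k]$ gives $\mathbb Ef\le4s+2\ln2+5$. Under (ii), the Donsker–Varadhan inequality gives $\mathbb Ef\le4s+2\ln2$.

Finally, $(\mathbb E\langle\sigma,W\rangle)^2\le\mathbb Ef\cdot\mathbb E\|W\|^2$ by Cauchy–Schwarz. ∎

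Suppose that the datasets indexed by $\sigma$ differ in at most $r=\lceil t/\epsilon\rceil\le n$ clients, where $1\le t\le L/2$. Then $r\epsilon\le t+1$ and $re^{r\epsilon}\delta\le en\sqrt\delta\le1/d$. For $k\le d$, group privacy gives (i) with $s=t+1$ for any function $W$ of the output. Hence
$$(\mathbb E\langle\sigma,W\rangle)^2\le15t\,\mathbb E\|W\|^2.\tag{3}$$

### B.2 Error on the Support

**Proposition 10.** *Suppose $X$ contains $(a\sigma,0)$ for all $\sigma\in\{\pm1\}^k$. Let $t=a\sqrt k$. If $1\le t\le\min(N,L/2,k/80)$, then $V\ge kt/80$.*

*Proof.* Give $r=\lceil t/\epsilon\rceil$ clients the vector $(a\sigma,0)/(\epsilon r)$, and give the others zero. Let $W$ be the first $k$ coordinates of $Y$. Since $a\ge1/\sqrt d$, each coordinate has bias at most $a/8$. Thus
$$(\mathbb E\langle\sigma,W\rangle)^2\ge\tfrac{49}{64}t^2k,\qquad\mathbb E\|W\|^2\le2V+2t^2.\tag{4}$$
By (3), $V\ge kt/40-t^2\ge kt/80$. ∎

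### B.3 Error off the Support

**Proposition 11.** *Suppose $X$ contains $a\mathbf 1_S$ for every $S\subseteq[d]$ of size $k$. Let $t=a\sqrt k$, and assume*
$$k\le d/4,\qquad a\le1,\qquad1\le t\le L/2,\qquad4da^2\le N.$$
*Then $V\ge dt/5040$.*

*Proof.* We may assume $V\le d^2$. Clip each coordinate of $Y$ to $[-32d^3,32d^3]$. For the means $a\mathbf 1_S$, this does not increase the error. It moves $\mathbb EY_i$ by at most $\mathbb EY_i^2/(32d^3)\le1/(8d)$. So the bias per coordinate is now at most $1/(4\sqrt d)\le a/4$.

**The dataset.** Let $R=\lfloor d/(2k)\rfloor-1$ and $u=(R+1)k$. Then $R\ge1$, $Rk\ge d/6$ and $u\le d/2$.

Draw a uniform injection $\pi:[u]\to[d]$. Independently, draw a uniform partition $P=(P_0,\dots,P_R)$ of $[u]$ into labelled blocks of size $k$. The dataset $D(\pi,P)$ has three kinds of clients.

- *Carriers.* Cut $[u]$ into consecutive intervals of length $\lfloor1/a^2\rfloor$, the last possibly shorter. For each interval $I$, there are $g=\lceil1/\epsilon\rceil$ clients holding $a\mathbf 1_{\pi(I)}/(\epsilon g)$.
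- *Cancellers.* For each $1\le j\le R$, there are $r=\lceil t/\epsilon\rceil$ clients holding $-a\mathbf 1_{\pi(P_j)}/(\epsilon r)$.
- All other clients hold zero.

All of these vectors have norm at most $1$. There are at most $2(da^2+1)/\epsilon$ carriers, and at most $dt/(k\epsilon)\le da^2/\epsilon$ cancellers. Since $da^2\ge4$, the total is at most $4da^2/\epsilon\le n$.

The rescaled mean is $a\mathbf 1_S$, where $S=\pi(P_0)$. The carriers do not depend on $P$.

**Step 1: some cancelled block has small second moment.** The mean vanishes outside $S$, so $\sum_{j\ge1}\mathbb E\|Y_{\pi(P_j)}\|^2\le V$. Fix $j\ge1$ with
$$\mathbb E\|Y_{\pi(P_j)}\|^2\le V/R\le6kV/d.\tag{5}$$

**Step 2: so does the support.** Draw $q$ uniformly from $P_0$, and draw $i'$ uniformly from outside the range of $\pi$. Put $i=\pi(q)$. Let $\pi'$ agree with $\pi$, except that $\pi'(q)=i'$.

For fixed $P$ and $q$, the map $(\pi,i')\mapsto(\pi',i)$ is an involution on the pairs consisting of an injection and an unused coordinate. So, given $(\pi',P)$, the coordinate $i$ is uniform outside the range of $\pi'$. There are at least $d/2$ such coordinates, and the mean vanishes on them. If $Y'$ is the output on $D(\pi',P)$, it follows that $\mathbb EY_i'^2\le2V/d$.

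No canceller involves position $q$. Hence $D(\pi,P)$ and $D(\pi',P)$ differ only in $g$ carriers, and $g\epsilon\le2$. Integrating the group privacy inequality gives
$$\mathbb EY_i^2\le e^2\,\mathbb EY_i'^2+ne^2\delta(32d^3)^2\le15V/d+1/240 .$$
Since $i$ is uniform in $S$,
$$\mathbb E\|Y_S\|^2\le15kV/d+k/240.\tag{6}$$

**Step 3: the two blocks cannot both have small second moment.** Draw a uniform perfect matching between $P_0$ and $P_j$. Condition on $\pi$, on all other blocks, and on the matching as a set of unordered pairs. List these pairs as $q_h<q_h'$ for $h\in[k]$, in increasing order of $q_h$.

Let $\sigma_h=1$ if $q_h\in P_0$, and $\sigma_h=-1$ otherwise. Conditionally, $\sigma$ is uniform on $\{\pm1\}^k$. It affects only the $r$ cancellers of block $j$.

Set $W_h=Y_{\pi(q_h)}-Y_{\pi(q'_h)}$. The bias bound gives $\mathbb E\langle\sigma,W\rangle\ge ak/2$ under this conditioning. Apply (3), average over the conditioning, and use (5) and (6):
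$$\frac{t^2k}{4}\le15t\cdot2\Big(\mathbb E\|Y_S\|^2+\mathbb E\|Y_{\pi(P_j)}\|^2\Big)\le30tk\Big(\frac{21V}{d}+\frac1{240}\Big).$$
Thus $21V/d\ge t/120-1/240\ge t/240$. ∎

### B.4 Proof of Theorem 2

Proposition 11 with $k=a=1$ gives $V\ge cd$. Now fix $x\in X$.

**The first term of $\Phi$.** Take $k$ from Lemma 6 with threshold $1$, and let $k'=\min(k,\lfloor d/4\rfloor)\ge k/5$. Put
$$t=\min\big(L/2,\ \sqrt{k'}\min(1,x_k^*)\big)\ge\min\Big(L/2,\sqrt{F_1(x)/(5H_d)}\Big).$$
If $t\ge1$, solidity lets us apply Proposition 11 with sparsity $k'$ and $a=t/\sqrt{k'}$. So in all cases $V\ge cd\max(1,t)$.

**The second term.** Fix any $k$, and let $t_0=\min(L,k,\sqrt k\,x_k^*)$. Note that $t_0\le\|x\|\le N$. If $t_0\ge80$, Proposition 10 with $t=t_0/80$ gives $V\ge ckt_0$. Otherwise $kt_0\le80d\le CV$. ∎

### B.5 Proof of Theorem 4

Let $t=\min(MN,\sqrt d)$. It suffices to show $V\ge c\min(d^2,dt^2/\epsilon^2)$. By unbiased random rounding to a fine grid, we may assume that $Y$ takes countably many values.

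Let $x,x'$ have norm at most $t$, with $\|x-x'\|\le\epsilon$. They are the rescaled means of neighbouring datasets: $n-1$ clients hold $x/(\epsilon(n-1))$, and the last holds $0$ or $(x'-x)/\epsilon$. Fix an output $y$ of positive probability, and let $f(x)=\ln\mathbb P(Y=y\mid x)$. Chaining along segments gives
$$|f(x)-f(x')|\le\|x-x'\|+\epsilon$$
throughout the ball of radius $t$. So $g(x)=\inf_{x'}(f(x')+\|x-x'\|)$ is $1$-Lipschitz, and $0\le f-g\le\epsilon$.

Draw $x$ uniformly from the sphere of radius $t$. By concentration on the sphere (Vershynin, 2018, Theorem 5.1.4), every $1$-Lipschitz $\phi$ satisfies
$$\ln\mathbb Ee^{\theta(\phi-\mathbb E\phi)}\le C\theta^2t^2/d\qquad(\theta\in\mathbb R).\tag{7}$$

The posterior of $x$ given $Y=y$ has density $e^f/\mathbb Ee^f\le e^{f-\mathbb Ef}$ with respect to the prior. By Jensen's inequality, its relative entropy is at most $\ln\mathbb Ee^{2(f-\mathbb Ef)}$. Apply Cauchy–Schwarz, then (7) for $g$ and Hoeffding's lemma for $f-g$. This bounds the relative entropy by $\Delta:=8Ct^2/d+\epsilon^2$.

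For a unit vector $v$, the Donsker–Varadhan inequality and (7) give $\theta\langle v,\mathbb E[x\mid y]\rangle\le\Delta+C\theta^2t^2/d$. Optimizing over $\theta$ and $v$ yields $\|\mathbb E[x\mid y]\|^2\le4C\Delta t^2/d$.

Near unbiasedness gives $\mathbb E\langle x,Y\rangle\ge7t^2/8$. Hence
$$(7t^2/8)^2\le(4C\Delta t^2/d)(2V+2t^2).$$
Proposition 10, with $k=d$ and norm $1$, gives $V\ge d/80\ge t^2/80$. So $V\ge cdt^2/\Delta$, which is the claim. ∎

## C Proofs of Communication Lower Bounds and of the Corollaries

**Proposition 12.** *Suppose $X$ contains $(a\sigma,0)$ for all $\sigma\in\{\pm1\}^k$, where $1\le t=a\sqrt k\le N$. If $\mathcal A$ is a SecAgg protocol with expected communication at most $b$ on $X$, then*
$$4b+7\ge\tfrac16\min(k,\,kt^2/V).$$

*Proof.* Use the datasets of Proposition 10. The server's coins are independent of $\sigma$. Given those coins and the earlier sums, each sum has entropy at most the logarithm of the size of its group. The chain rule gives $I(\sigma;Y)\le b$. Now combine Lemma 9(ii) with (4). ∎

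**Proof of Corollary 3.** On $X$ we have $\sqrt{F_1}\le\min(\sqrt d,t)$ and $\sqrt k\,x_k^*\le t$. So $\Phi=O(d\min(d,L,t))$. Also $\Psi\le1+\min(d,t+t^2/L)$. Theorem 1 gives both upper bounds.

For the error lower bound, apply Proposition 10 with $k=d$ and norm $\min(t,L/2,d/80)\ge1$.

If $V=\tilde O(d\min(L,t))$, then Proposition 12 with $k=d$ gives $b+1=\tilde\Omega(\min(d,\,t^2/\min(L,t)))$. This is the claimed communication bound. ∎

**Proof of Corollary 5.** *Upper bounds.* On $X$ we have $F_1\le\min(d,k+\tau^2)$. In the maximum defining $\Phi$, an index $k'\le2k$ contributes at most $4k\min(L,k)$. An index $k'>2k$ has $\sqrt{k'}\,x_{k'}^*\le\sqrt2\,\tau$, so it contributes at most $d\min(L,d,\sqrt2\,\tau)$. Also $\Psi\le1+\min(d,k+\tau+\tau^2/L)$. Now apply Theorem 1.

*Error lower bound.* We combine three bounds.

- Let $k'=\min(k,\lfloor d/4\rfloor)$. Proposition 11 with sparsity $k'$ and $t=\min(L/2,\sqrt{k'})$ gives $V\ge cd\min(L,\sqrt k)$.
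- If $\tau\ge1$, then $X$ contains the ball of radius $\tau$. The preceding proof gives $V\ge cd\min(d,L,\tau)$.
- If $\min(L,k)\ge80$, Proposition 10 with $t=\min(L,k)/80$ gives $V\ge ck\min(L,k)$.

When the condition of the second or third bound fails, the first bound already implies its conclusion.

*Communication lower bound.* Suppose $V$ is optimal up to logarithms. Then $V=\tilde O(d^2)=\tilde O(N^2)$. Proposition 12 with sparsity $k$ and $t=N$ gives $b+1=\tilde\Omega(k)$.

If $\tau\ge1$, apply it again with sparsity $d$ and $t=\tau$. Since $V=\tilde O(dL)$, this gives $b+1=\tilde\Omega(\min(d,\tau^2/L))$. If moreover $\tau\ge k$, then $V=\tilde O(d\tau)$, and it gives $b+1=\tilde\Omega(\min(d,\tau))$. Together these bounds give $\tilde\Omega(\min(d,\,k+\tau+\tau^2/L))$. ∎
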